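# Orienteering is at least as hard to approximate as the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In orienteering, a traveler with a deadline visits as many sites as possible. In the traveling salesman problem (TSP), all sites are visited as quickly as possible. The standard reductions between these problems and their relatives lose a factor of two in one direction and a logarithmic factor in the other.

We prove the following for symmetric, time-independent metrics, polynomial-time algorithms and every fixed $\varepsilon>0$. A $c$-approximation for orienteering yields a $(c+\varepsilon)$-approximation for metric TSP, and even a Lagrangian multiplier preserving (LMP) $(c+\varepsilon)$-approximation for prize-collecting TSP. Hence orienteering is NP-hard to approximate within any constant below $117/116$. Conversely, orienteering has ratio $c+\varepsilon$ if $k$-TSP has ratio $c$, and ratio $c+1/(16c-8)+\varepsilon$ if prize-collecting TSP has LMP ratio $c$. This determines the approximation threshold of orienteering from the LMP threshold to within an additive $1/8$.

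*Key words:* Orienteering, traveling salesman, prize-collecting problems, approximation-preserving reductions

*MSC:* 90C27, 68W25, 68Q17

## 1 Introduction

The *orienteering* problem asks for a route of bounded length through the largest possible number of sites. The route may be a path, a cycle or a tree, and it may have a prescribed root. Fomin and Lingas [9] treat orienteering as a dual of the traveling salesman problem. They give a $(2+\varepsilon)$-approximation for paths and cycles, even with time-dependent travel times, provided that the *spread* is constant. The spread is the largest travel time divided by the smallest.

This paper asks how exact the duality is for general metrics. The two textbook arguments suggest that it is quite loose.

**Cutting a tour.** A $c$-approximation for $k$-TSP, the problem of visiting $k$ sites as quickly as possible, gives a tour that overshoots the deadline. One can keep its best part. Awerbuch et al. [2] obtain ratio $2c$ for unrooted orienteering in this way.

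**Repeating a route.** An algorithm for orienteering can be run again and again on the sites not yet visited. Each run removes a constant fraction of them, so the resulting TSP tour is only guaranteed to be within a logarithmic factor of the optimum.

We show that both losses are avoidable. In particular, visiting a fraction $1/c$ of the optimal number of sites within the deadline is at least as hard as visiting all sites within $c$ times the optimal length.

### 1.1 Main results

All results concern symmetric, time-independent metrics of arbitrary spread and polynomial-time algorithms. The exponents of the running times depend on the fixed number $\varepsilon>0$.

Our main result is Theorem 4. A $c$-approximation for any of the path- or cycle-orienteering problems yields a $(c+\varepsilon)$-approximation for metric TSP and an LMP $(c+\varepsilon)$-approximation for prize-collecting TSP. If the given algorithm may exceed the deadline by a factor $\beta$, then $c$ is replaced by $\beta c$. The same theorem connects tree-orienteering with the Steiner tree problem.

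It follows that path- and cycle-orienteering are NP-hard to approximate within any constant below $117/116$, and tree-orienteering within any constant below $96/95$. It also follows that a ratio below $3/2$ for path- or cycle-orienteering would by itself beat Christofides' ratio for TSP.

In the other direction, a $c$-approximation for $k$-TSP yields $(c+\varepsilon)$-approximations for path- and cycle-orienteering, with the deadline met exactly, and for the $k$-stroll and minimum-excess problems (Theorems 11 and 12). An LMP $c$-approximation yields ratio $c+1/(16c-8)+\varepsilon$ for path- and cycle-orienteering. Thus the approximation thresholds satisfy

$$
\rho_{\rm TSP}\ \le\ \rho_{\rm LMP}\ \le\ \rho_{\rm orienteering}\ \le\ \min\Big\{\rho_{k\text{-TSP}},\ \rho_{\rm LMP}+\frac1{16\rho_{\rm LMP}-8}\Big\}.
$$

These results are reductions. We do not claim a new numerical approximation ratio, and we do not close the additive gap in the last inequality.

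### 1.2 Related results

Blum et al. [5] gave the first constant ratio for rooted orienteering. They also proved NP-hardness within $1481/1480$, the best explicit bound known to us. The ratio was improved to $3$ by Bansal et al. [3] and to $2+\varepsilon$ by Chekuri et al. [6]. These papers pass through the minimum-excess problem. Their general reductions turn a ratio $c$ for $k$-stroll into $(3c-1)/2$ for minimum excess, and a ratio $\gamma$ for minimum excess into $\lceil\gamma\rceil$ for orienteering. Garg [11] gave ratio $2$ for $k$-TSP. For asymmetric distances see [15,18].

A recent manuscript [19] announces a ratio below $2$ for orienteering through an LMP algorithm. We know it only by its title, and we claim no priority for passing from LMP algorithms to orienteering. Theorem 4 shows that such an LMP algorithm is also necessary. We are not aware of an earlier reduction from TSP to orienteering that preserves the ratio.

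Several tools come from earlier work.

- Substituting an instance into itself is a familiar way to amplify gaps, for instance for longest paths [13].
- The moat-growing process and its degree argument are due to Goemans and Williamson [12].
- Dynamic programming over cuts with few crossing edges goes back to [5]. Traub et al. [17] used it recursively to reduce path TSP to TSP, and Li [14] gave a prize-collecting counterpart. Lemma 8 follows their strategy with different cuts.
- The distance coordinates in Lemma 10 are borrowed from work on disjoint shortest paths [4].
- Combining two Lagrangian solutions, as in Lemma 7, is standard for $k$-MST [1,10].

## 2 Formal definitions

Let $S$ be a set of $n$ sites with a rational metric $d$. Let $d_{\min}>0$ and $d_{\max}$ be the extreme distances between distinct sites. A *path* is a walk without repeated sites. A *tour* is a closed walk, possibly consisting of one site. For a walk or tree $H$, we write $d(H)$ for its length and $|H|$ for its number of distinct sites. Given prizes $\pi:S\to\mathbb Q_{\ge0}$, we write $\pi(H)$ for the total prize of these sites.

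In *orienteering* we maximize $|H|$ subject to $d(H)\le L$. The variants are the following.

1. In path-orienteering $H$ is a walk, with none, one or both of its ends prescribed. The two ends may coincide.
2. In cycle-orienteering $H$ is a tour, with or without a prescribed root.
3. In tree-orienteering $H$ is a tree, with or without a prescribed root.

For constants $\beta\ge1$ and $0<\varphi\le1$, a *$(\beta,\varphi)$-algorithm* returns $H$ with $d(H)\le\beta L$ and $|H|\ge\varphi\cdot\mathrm{OPT}$. A $c$-approximation is a $(1,1/c)$-algorithm.

The *$k$-stroll* problem asks for a shortest walk from $s$ to $t$ with at least $k$ sites. The *minimum-excess* problem has the same solutions, but minimizes the *excess* $d(H)-d(s,t)$. For $s=t$ both problems are *$k$-TSP*.

We treat tours and trees together. Given a root $r$, a *rooted network* is a tour through $r$ in the *tour case* and a tree containing $r$ in the *tree case*. Put $\kappa=4$ in the tour case and $\kappa=2$ in the tree case. A rooted network that meets a set $K\not\ni r$ crosses the boundary of $K$ at least $\kappa/2$ times.

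In the *minimum-ratio problem* we have $\pi(r)=0$, and we seek a rooted network with $\pi(H)>0$ minimizing $d(H)/\pi(H)$. An *LMP $c$-approximation* returns a rooted network $H$ such that

$$
\pi(H)-d(H)\ \ge\ \pi(O)-c\,d(O)\qquad\text{for every rooted network } O. \tag{1}
$$

After the prizes are scaled by $c$, this is the usual LMP guarantee for prize-collecting TSP or prize-collecting Steiner tree. The prize of the root cancels in (1), so it may be set to zero.

The *threshold* of a problem is the infimum of its polynomial-time approximation ratios. Our reductions are deterministic. They also apply to randomized algorithms that meet their guarantee with probability at least $1/2$, since each call can be repeated and the best answer kept. Throughout, $\delta>0$ is a small constant with $1/\delta$ an integer.

## 3 Main procedures and algorithms

### 3.1 From orienteering to TSP

The first procedure uses a $(\beta,\varphi)$-algorithm for any one variant of orienteering. Path and cycle variants give the tour case, and tree variants give the tree case.

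**Procedure** *Copies*$(S,r,\pi)$

INPUT: An instance of the minimum-ratio problem.

OUTPUT: A rooted network.

For every $L=d_{\min}(1+\delta)^i$, $i\ge0$, up to the first value exceeding $nd_{\max}$, and for every positive prize value $\Pi$, do the following.

1. Delete the sites $v$ with $d(r,v)>L$ or $\pi(v)>\Pi$. Put $u=\delta\Pi/n$.
2. Glue $1/\delta$ copies of the remaining metric at $r$. Replace each non-root site $v$ in each copy by $\lfloor\pi(v)/u\rfloor+1$ twins at the same location. Add $\delta L/n'$ to all distances between distinct sites, where $n'$ is the new number of sites.
3. Run the orienteering algorithm with deadline $(1/\delta+\delta)L$. Use $r$ for every prescribed root or end.
4. Make the answer a rooted network by adding at most two edges at $r$. Identify twins, and route edges between different copies through $r$. This gives one rooted network in each copy, after taking spanning trees in the tree case.

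Return the network of smallest ratio among all those obtained with positive prize.

The second procedure is the central one. It uses a $c$-approximation for the minimum-ratio problem. That algorithm may collect only a small part of the prize. We therefore hang a scaled copy of the instance at every site, and repeat this to a constant depth. Skipping a site then also forfeits everything below it.

**Procedure** *Nest*$(S,r,p)$

INPUT: Prizes $p$ with $p(r)=0$.

OUTPUT: A rooted network.

Put $N=\lceil 2c/\delta\rceil$ and $S^+=\{v:p(v)>0\}$. Let $p_{\min}$ be the smallest positive prize. For every $W=p_{\min}(1+\delta/2)^i\le p(S)$, $i\ge0$, do the following.

1. For a word $x=v_1\cdots v_j$ over $S^+$ put $w_x=\prod_{l=1}^j p(v_l)/W$. The empty word has $w_\emptyset=1$.
2. For each word $x$ of length less than $N$, take a copy $S_x$ of $S$ with all distances multiplied by $w_x$. Name its site $v\in S^+$ by the word $xv$, and give this site the prize $w_{xv}$. All other prizes are zero.
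3. For nonempty $x$, identify the root of $S_x$ with the site named $x$. Join a new root to the root of $S_\emptyset$ by an edge of length $2W/\kappa$. Take the shortest-path metric.
4. Run the minimum-ratio algorithm, and expand the edges of its answer into shortest paths. In each copy $S_x$ whose root is reached, the answer induces a rooted network $H_x$ of $S$. In the tree case take a spanning tree.

Return a network maximizing $p(H)-d(H)$ among all the $H_x$ and the single site $r$.

The nested instance has $O(n^N)$ sites, which is polynomial.

*Nest* will lose a small fraction of the prize. To make this loss harmless, we first truncate the prizes by the process of Goemans and Williamson [12].

**Procedure** *Moats*$(S,r,\pi)$

INPUT: Prizes $\pi$ with $\pi(r)=0$.

OUTPUT: Payments $0\le p\le\pi$ and a sequence of recorded edges.

1. Start with every site $v$ as a singleton *cluster* with budget $\pi(v)$. A cluster is *active* if it avoids $r$ and one of its sites has budget left.
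2. As time passes, each active cluster $K$ increases a variable $y_K$, initially zero, at rate $1$. One of its sites with remaining budget pays for this at rate $\kappa$.
3. The *load* of an edge is the sum of $y_K$ over the sets $K$ containing exactly one of its ends. When the load of an edge between two clusters reaches its length, record the edge and merge the clusters.
4. Stop when no cluster is active. Let $p(v)$ be the total amount paid by $v$.

There are $O(n)$ events. The clusters that ever occur form a laminar family.

**Algorithm** *Complete*$(S,r,\pi)$

INPUT: Prizes $\pi$ with $\pi(r)=0$.

OUTPUT: A rooted network.

1. Compute $p$ by *Moats*$(S,r,\pi)$, and let $H$ be the output of *Nest*$(S,r,p)$.
2. Contract $H$ to one node. Scan the recorded edges in order, keeping those that close no cycle. Let $T$ be the component of the contracted node.
3. Call a cluster *spent* if it avoids $H$ and was inactive at some moment. While some spent cluster is crossed by exactly one edge of $T$, remove its sites from $T$.
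4. Return $H$ together with $\kappa/2$ copies of each edge of $T$.

### 3.2 From $k$-TSP and LMP algorithms to orienteering

For a set $X\subseteq S$ we compute a polynomially long list $\mathcal L(X)$ of walks inside $X$. Tours are first shortcut so that they repeat no site. An *arc* of a tour is a path formed by consecutive sites.

- Given a $c$-approximation for $k$-TSP, run it on $X$ for every root and every $k\le|X|$. List all arcs of the resulting tours.
- Given an LMP $c$-approximation for tours, run it on $X$ for every root, with the same prize $\lambda$ on all sites. Use every $\lambda=(d_{\min}/n)(1+\delta)^i$, $i\ge0$, up to the first value exceeding $cnd_{\max}$. List all arcs of the resulting tours and all concatenations of two such arcs.

A *basic set* has the form $\{x:d(a,x)\pm d(b,x)\le z\}$ with $a,b\in S$ and $z$ real. Balls and singletons are basic. Let $\mathcal X_h$ be the family of Boolean combinations of at most $h$ basic sets. There are $O(n^3)$ basic sets, so $\mathcal X_h$ has polynomial size for fixed $h$.

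A *task* consists of a set $X\in\mathcal X_h$ and a list of $j\le h+1$ pairs $(a_1,b_1),\dots,(a_j,b_j)$ of sites of $X$. A *solution* consists of $j$ walks inside $X$, the $i$th going from $a_i$ to $b_i$.

**Algorithm** *Assemble*$(S,s,t,h)$

INPUT: Sites $s,t$ and a constant $h$.

OUTPUT: A family of walks from $s$ to $t$.

Process the tasks in order of increasing $|X|$. For each task and each $q\le n$, store the shortest of the following candidates that visits at least $q$ distinct sites.

1. If $j=0$, the empty solution. If $j\ge1$, for each $H\in\mathcal L(X)$, the solution that goes from $a_1$ along $H$ to $b_1$ and uses direct edges for the other pairs.
2. For each partition of $X$ into nonempty sets $X_1,X_2\in\mathcal X_h$, every solution obtained from stored solutions on $X_1$ and $X_2$ by joining their walks with direct edges. Each of their walks is used once.

Return the solutions stored for the task on $S$ with the single pair $(s,t)$.

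For fixed $h$ there are polynomially many tasks and a constant number of ways to join two solutions. Hence the algorithm runs in polynomial time.

## 4 Approximation analysis

### 4.1 Orienteering is at least as hard as TSP

**Lemma 1** *For $\delta<\varphi$, the procedure Copies approximates the minimum-ratio problem within*
$$\frac{(1+\delta)\big(\beta(1+\delta^2)+2\delta\big)}{\varphi-\delta}.$$

PROOF. Let $O$ be optimal. Consider the iteration in which $d(O)\le L\le(1+\delta)d(O)$ and $\Pi$ is the largest prize on $O$. No site of $O$ is deleted. Put $M=1/\delta$.

Follow $O$ in each of the $M$ copies, visiting all twins. After shortcutting, this uses at most $n'$ edges, so its length is at most $(M+\delta)L$. It is feasible for the variant in question and visits at least $M\pi(O)/u$ sites. The answer therefore has at least $\varphi M\pi(O)/u$ sites.

Let $H_1,\dots,H_M$ be the networks obtained in step 4. Every remaining site is within distance $L$ of $r$, so
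$$\sum_i d(H_i)\le\big(\beta(M+\delta)+2\big)L .$$
The answer has at most $\sum_i\pi(H_i)/u+Mn$ sites. Since $un=\delta\Pi\le\delta\pi(O)$, we get
$$\sum_i\pi(H_i)\ge(\varphi-\delta)M\pi(O).$$
The best ratio among the $H_i$ is at most the quotient of these two bounds. ∎

**Lemma 2** *The output $H$ of Nest satisfies $p(H)-d(H)\ge(1-\delta)p(O)-c\,d(O)$ for every rooted network $O$.*

PROOF. Put $\Gamma=p(H)-d(H)$. Since the single site $r$ is a candidate, $\Gamma\ge0$, and we may assume $p(O)>0$. Consider an iteration with $(1-\delta/2)p(O)\le W\le p(O)$, and put $\omega=p(O)/W\ge1$.

One solution of the nested instance uses the new edge and follows $O$ in every copy that it reaches. Its length is $W+d(O)\sum_{i=0}^{N-1}\omega^i$, and its prize is $\sum_{i=1}^{N}\omega^i$. Its ratio is thus at most $d(O)+W/N$.

Let $G$ be the answer of the minimum-ratio algorithm after expansion. Expansion preserves length and cannot decrease the prize $R>0$ of the answer. Hence

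$$
d(G)/R\le c\,\big(d(O)+W/N\big). \tag{2}
$$

For $1\le i\le N$, let $R_i$ be the sum of $w_x$ over the words $x$ of length $i$ that name sites visited by $G$. Put $R_0=1$. Then $R=R_1+\dots+R_N$. Summing over the reached copies $S_x$ with $x$ of length $i<N$, we have
$$\sum_x w_x=R_i,\qquad\sum_x w_x\,p(H_x)=W R_{i+1}.$$
Each $H_x$ is a candidate for the output, so $d(H_x)\ge p(H_x)-\Gamma$. The new edge contributes at least $W$ to $d(G)$. Therefore
$$
d(G)\ \ge\ W+\sum_{i=0}^{N-1}\big(WR_{i+1}-\Gamma R_i\big)\ \ge\ W+WR-\Gamma(1+R)\ =\ (W-\Gamma)(1+R).
$$
It follows that $W-\Gamma\le d(G)/R$, whatever the sign of $W-\Gamma$. Now (2) gives
$$
\Gamma\ \ge\ (1-c/N)W-c\,d(O)\ \ge\ (1-\delta/2)^2p(O)-c\,d(O). \qquad ∎
$$

**Lemma 3** *The payments computed by Moats satisfy $p(O)\le2d(O)$ for every rooted network $O$. Moreover, steps 2–4 of Complete turn any rooted network $H$ into a rooted network $H'$ with*

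$$
\pi(H')-d(H')\ \ge\ \big(\pi(S)-p(S)\big)+p(H)-d(H). \tag{3}
$$

PROOF. The sites of $O$ pay only for clusters that meet $O$ and avoid $r$. Each such cluster is crossed by $O$ at least $\kappa/2$ times, and no load exceeds the length of its edge. Hence
$$p(O)\le\kappa\sum_{K\cap O\ne\emptyset}y_K\le2d(O).$$

Let $U$ be the set of sites of $H'$. The final clusters that avoid $H$ are spent, so $S\setminus U$ is a union of spent clusters. A site of a spent cluster $K$ has paid its whole prize, and has paid only for subsets of $K$. In particular $p=\pi$ outside $U$, and

$$
\pi(U)=\big(\pi(S)-p(S)\big)+p(U). \tag{4}
$$

Fix a time $\tau$ at which no event occurs. Group the sites into *blocks*. One block $B_0$ is the union of the current clusters that meet $H$, and every other current cluster is a block of its own. With $H$ contracted, the kept edges recorded before $\tau$ form a spanning tree of each block. Contracting the blocks therefore turns the final tree $T$ into a tree $T_\tau$, whose edges are the edges of $T$ recorded after $\tau$.

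Let $a(\tau)$ be the number of nodes of $T_\tau$, other than $B_0$, that are active clusters. All remaining nodes other than $B_0$ are spent clusters, so they have degree at least $2$ by step 3. Hence the degrees of $B_0$ and of the $a(\tau)$ active nodes add up to at most $2a(\tau)$. This bounds the rate at which the total load on $T$ grows at time $\tau$. Every edge of $T$ has load equal to its length, so
$$d(T)\le2\int a(\tau)\,d\tau .$$

Consider an active cluster $K$ counted by $a(\tau)$, and the site $v$ paying for it. Clearly $v\notin H$. If $v\notin U$, then $v$ lies in a spent cluster disjoint from $U$. That cluster contains $K$, although $K$ meets $U$, which is impossible. Thus $v\in U\setminus H$, and
$$\frac\kappa2\,d(T)\le\kappa\int a(\tau)\,d\tau\le p(U\setminus H).$$
Since $d(H')=d(H)+\frac\kappa2d(T)$, inequality (3) follows from (4). ∎

**Theorem 4** *Let $\varepsilon>0$ be fixed. Suppose that some variant of path- or cycle-orienteering has a polynomial-time $(\beta,\varphi)$-algorithm on all symmetric metrics, and put $c=\beta/\varphi$. Then there are polynomial-time algorithms giving*

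1. *a $(c+\varepsilon)$-approximation for the minimum-ratio tour problem;*
2. *an LMP $(c+\varepsilon)$-approximation for prize-collecting TSP;*
3. *a $(c+\varepsilon)$-approximation for metric TSP.*

*The same holds for tree-orienteering, with trees in place of tours and Steiner tree in place of TSP. Conclusions 2 and 3 already follow from a polynomial-time $c$-approximation for the minimum-ratio problem.*

PROOF. The ratio in Lemma 1 tends to $\beta/\varphi$ as $\delta\to0$. This proves the first conclusion.

Now suppose that the minimum-ratio problem has a $c'$-approximation, and let $H'$ be the output of *Complete*. For every rooted network $O$, Lemmas 2 and 3 and the inequality $p\le\pi$ give
$$
\begin{aligned}
\pi(H')-d(H')&\ge\big(\pi(O)-p(O)\big)+(1-\delta)p(O)-c'd(O)\\
&\ge\pi(O)-(c'+2\delta)\,d(O).
\end{aligned}
$$
This is (1) with ratio $c'+2\delta$.

Finally, give each required site a prize larger than $(c'+2\delta)nd_{\max}$, give all other sites prize zero, and choose a required site as the root. Apply (1) with $O$ an optimal TSP tour or Steiner tree. The output cannot miss a required site. The prizes therefore cancel, and its length is at most $(c'+2\delta)d(O)$. ∎

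Metric TSP is NP-hard to approximate within any constant below $117/116$ [8]. For Steiner tree the corresponding constant is $96/95$ [7].

**Corollary 5** *Unless P = NP, no variant of path- or cycle-orienteering on general symmetric metrics has a polynomial-time $(\beta,\varphi)$-algorithm with $\beta/\varphi<117/116$. For tree-orienteering the same holds with $96/95$.*

Any stronger bound for TSP or Steiner tree carries over in the same way.

### 4.2 The converse reductions

Fix a path $P$ from $s$ to $t$. The *strands* of a set $X$ are the maximal subpaths of $P$ inside $X$. Let $\ell(X)$ be their total length. The *radius* of a strand is the largest distance from its first site to one of its sites. Let $\operatorname{rad}(X)$ be the sum of the radii of the strands of $X$.

A set $X$ is *$h$-simple* if $X\in\mathcal X_h$ and at most $h$ edges of $P$ cross its boundary. It then has at most $h+1$ strands. The set $S$ is $0$-simple. An *$h$-splitting* of $X$ is a binary tree of $h$-simple sets with root $X$, in which each internal node is the disjoint union of its two children. Its leaves are called *cells*. A splitting can be continued by splitting its cells.

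We use the following operation repeatedly. Let $X$ be $h$-simple. Take a family of concentric balls, each crossed by at most $K$ of the edges of $P$ inside $X$. *Cutting* $X$ along these balls means peeling off the layers between consecutive balls, one at a time. Every set that arises is determined by $X$ and at most two balls. So this is an $(h+2K+2)$-splitting, however many balls there are.

A cell $Y$ that meets $P$ is *compact* if it satisfies two conditions:

- $\operatorname{diam}(Y)\le2\operatorname{rad}(Y)$;
- some tour $O_Y$ inside $Y$ visits all sites of $P$ in $Y$ and has length at most $\ell(Y)+3\operatorname{rad}(Y)$.

**Lemma 6** *Take an $h$-splitting of $S$ in which every cell meeting $P$ is compact. For each such cell $Y$ choose $H_Y\in\mathcal L(Y)$. Then Assemble returns a walk with at least $\sum_Y|H_Y|$ sites and length at most*
$$d(P)+\sum_Y\big(d(H_Y)-\ell(Y)+5\operatorname{rad}(Y)\big).$$

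PROOF. The ends of the strands of each node of the splitting define a task. For a cell $Y$, the candidate built from $H_Y$ has length at most
$$d(H_Y)+2\operatorname{diam}(Y)+\operatorname{rad}(Y)\le d(H_Y)+5\operatorname{rad}(Y).$$
The strands of an internal node arise by joining the strands of its children with edges of $P$. Step 2 of *Assemble* tries the same joins on the stored solutions. The children are disjoint, so their numbers of visited sites add up. The claim follows by induction from the leaves to the root. ∎

Put
$$F(c)=c+\frac1{16c-8}=\frac{(4c-1)^2}{8(2c-1)} .$$

**Lemma 7** *Let $O$ be a tour inside $X$.*

*(a) The list built from a $c$-approximation for $k$-TSP contains a walk of length at most $c\,d(O)$ with at least $|O|$ sites. It also contains a walk of length at most $d(O)$ with at least $|O|/c$ sites.*

*(b) The list built from an LMP $c$-approximation contains a walk of length at most $d(O)+\operatorname{diam}(X)$ with at least $|O|/F((1+\delta)c)$ sites.*

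PROOF. View a tour $H$ as a circle, and let $0\le x\le1$. A uniformly random stretch of length $x\,d(H)$ contains each site with probability at least $x$. Hence, for any given set of sites of $H$, some arc of length at most $x\,d(H)$ contains at least a fraction $x$ of them. Part (a) follows by taking a root on $O$, $k=|O|$, and $x=1$ or $x=1/c$.

For (b) we may assume that $O$ repeats no site and that $|O|\ge2$. Scale lengths and prizes so that $d(O)=1$, and take a root on $O$. Comparing with $O$ and with the root alone, the tour $H_\lambda$ found for prize $\lambda$ satisfies

$$
\lambda|H_\lambda|-d(H_\lambda)\ \ge\ \max\{\lambda|O|-c,\ \lambda\}. \tag{5}
$$

For the smallest $\lambda$ this forces $d(H_\lambda)=0$. For the largest it forces $|H_\lambda|\ge|O|$, and we are done if that tour has length at most $1$.

Otherwise two consecutive values $\lambda$ and $(1+\delta)\lambda$ give tours $H_1,H_2$ with lengths $l_1\le1<l_2$. Put
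$$\alpha=(1+\delta)c,\qquad\mu=\frac1{(1+\delta)\lambda},\qquad z=\max\{0,\,|O|-\alpha\mu\},\qquad x=\frac1{l_2}.$$
By (5), we have $|H_i|\ge z+\mu l_i$ for $i=1,2$. Also $z+\alpha\mu\ge|O|$.

An arc of $H_2$ of length at most $1$ visits at least $A=xz+\mu$ sites.

Alternatively, traverse $H_1$ and then an arc of $H_2$ of length at most $1-l_1$. The edge between them has length at most $\operatorname{diam}(X)$. With $y=(1-l_1)x$, this walk can be chosen to visit at least
$$(1-y)|H_1|+y|H_2|\ \ge\ z+\mu\big(1-xl_1(1-l_1)\big)\ \ge\ B:=z+\mu(1-x/4)$$
sites.

Let $\theta=1/F(\alpha)$ and $u=(4\alpha-3)/(4\alpha-1)$. Then $\theta=1-u^2$ and $\alpha\theta=1-(1-u)^2/4$. If $x\ge\theta$, then $A\ge\theta(z+\alpha\mu)$. If $x<\theta$, put $\gamma=(\theta-x)/(1-x)\in(0,1)$. Then
$$\gamma x=1+u^2-(1-x)-\frac{u^2}{1-x}\le(1-u)^2,$$
and therefore
$$(1-\gamma)A+\gamma B=\theta z+\mu(1-\gamma x/4)\ge\theta(z+\alpha\mu).$$
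In both cases $\max\{A,B\}\ge\theta|O|$. ∎

It remains to find splittings with small total radius.

**Lemma 8** *For all $h$ and $\eta>0$ there is $h'$, depending only on them, with the following property. Every $h$-simple set $X$ has an $h'$-splitting whose cells satisfy $\sum_Y\operatorname{rad}(Y)\le\eta\,\ell(X)$, and in which every cell meeting $P$ is compact.*

PROOF. We first describe one round applied to a cell $Y$ with strands $I_1,\dots,I_k$. Let $a_j$ be the first site of $I_j$, and put $K=\lceil2k/\eta\rceil$. Call a ball *light* if at most $K$ edges of $P$ inside $Y$ cross it. For $j=1,\dots,k$ in turn, cut all current parts of $Y$ along the light balls centered at $a_j$.

An edge crosses the balls around $a_j$ for a set of radii of measure at most its length. So the radii of the balls around $a_j$ that are not light have measure at most $\ell(Y)/K$. The strand $I_j$ crosses every ball around $a_j$ whose radius is smaller than its own. Hence its edges that cross light balls have total length at least its radius minus $\ell(Y)/K$. These edges no longer lie inside a cell. The round therefore decreases the sum of $\ell$ over the cells by at least $\operatorname{rad}(Y)-\eta\,\ell(Y)/2$.

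Start with $X$, and apply a round to all cells simultaneously as long as $\sum_Y\operatorname{rad}(Y)>\eta\,\ell(X)$. Each such step decreases $\sum_Y\ell(Y)$ by more than $\eta\,\ell(X)/2$. There are at most $2/\eta$ steps, so all sets remain simple with a parameter depending only on $h$ and $\eta$.

We now make the cells compact without changing their strands. For a cell $Y$, let $D_j$ be the radius of $I_j$, and let $B_j$ be the ball of radius $D_j$ around $a_j$. Draw an arrow $j\to i$ if $I_i$ meets $B_j$. Choose a strongly connected component $C$ with no outgoing arrow. The set
$$Y'=Y\cap\bigcup_{j\in C}B_j$$
contains the strands indexed by $C$ and avoids all other strands. Split it off, and repeat on the rest until no strand remains. This uses $k$ more basic sets and creates no new crossing edges.

If $j\to i$, then $B_j$ and $B_i$ intersect. Following a simple directed path in $C$, we see that $\operatorname{diam}(Y')\le2\sum_{j\in C}D_j=2\operatorname{rad}(Y')$.

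To construct $O_{Y'}$, close each strand $I_j$, $j\in C$, by an edge of length at most $D_j$. Choose a spanning tree of $C$ directed towards one node. For each of its arrows $j\to i$, join $a_j$ to $I_i$ by a doubled edge of length at most $D_j$. Each $j$ is the tail of at most one of these arrows. The result is connected and Eulerian, and has length at most $\ell(Y')+3\operatorname{rad}(Y')$. ∎

Lemma 8 alone would exceed the deadline by a small fraction of $d(P)$. Dropping a few sites need not recover even this much, since $P$ may consist of a few nearly shortest paths. The next two lemmas handle this difficulty.

Let $f=d(a,\cdot)$ for a site $a$. The *defect* of a path $I$ from $v$ to $v'$ is
$$\operatorname{def}_f(I)=d(I)-|f(v')-f(v)| .$$
It is nonnegative, and it does not increase when we pass to a subpath.

**Lemma 9** *Let $X$ be $h$-simple, and suppose that $\operatorname{def}_f(I)\le\Delta$ for all its strands $I$. Then $X$ has an $h'$-splitting, with $h'$ depending only on $h$, whose cells satisfy $\sum_Y\ell(Y)\le(h+2)^2\Delta$.*

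PROOF. Cut $X$ along the balls around $a$ that are crossed by at most $h+1$ edges of $P$ inside $X$. Any other ball around $a$ is crossed twice by some strand, and hence in both directions. Along one strand, $f$ moves against its overall direction by a total of at most $\Delta$. So the radii of these other balls have measure at most $(h+1)\Delta$.

The edges of a strand $I$ that are cut therefore have total length at least $d(I)-\Delta-(h+1)\Delta$. At most $(h+2)\Delta$ of its length remains inside cells. There are at most $h+1$ strands. ∎

**Lemma 10** *For every positive integer $m$ there are constants $h$ and $M$ with the following property. For every path $O$ from $s$ to $t$ there are a number $e\ge0$, a path $P$ from $s$ to $t$, and an $h$-splitting of $S$ with respect to $P$, such that*
$$|P|\ge(1-3/m)|O|,\qquad d(P)\le d(O)-e,\qquad\sum_Y\ell(Y)\le Me .$$

PROOF. Write $O=(v_0,\dots,v_\nu)$. Put $N_0=m$ and $N_{i+1}=2mN_i^2$. Divide $O$ into $N_i$ *pieces of level $i$* at the sites with indices $\lfloor q\nu/N_i\rfloor$, $0\le q\le N_i$. A piece may consist of a single site. Each level refines the previous one, and a piece of level $i$ has at most $\nu/N_i$ interior sites.

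Let $e$ be the largest excess of a piece of level $0$. For $1\le j\le m$, let $f_j$ be the distance from the first site of the $j$th piece of level $0$.

*Choice of a level.* The *label* of a piece $I$ of level $i$ is
$$\Lambda(I)=\{j:\operatorname{def}_{f_j}(I)\le4^ie\}.$$
Labels are nonempty, and the label of a child contains that of its parent. The average size of a label on a level lies between $1$ and $m$. So for some $i<m^2$ it grows by at most $1/m$ from level $i$ to level $i+1$.

Fix this $i$, and put $\Delta=4^ie$ and $N=N_{i+1}$. Call a piece of level $i+1$ *steady* if it has the same label as its parent. At most $N/m$ pieces of this level are not steady.

*Conflicts.* The *box* of a piece $I$ is the set of sites at which each function $f_j\pm f_{j'}$ lies between its minimum and its maximum on $I$. A box is a Boolean combination of at most $4m^2$ basic sets. A *conflict* is a pair of steady pieces with different labels and intersecting boxes.

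Let $I$ and $J$ be pieces of level $i$ with different labels. We claim that there are no three disjoint conflicts between children of $I$ and children of $J$.

By symmetry, take $j\in\Lambda(I)\setminus\Lambda(J)$ and $j'\in\Lambda(J)$. Choose signs $f=\pm f_j$ and $g=\pm f_{j'}$ such that $f$ increases along every subpath of $I$ by at least its length minus $\Delta$, and $g$ does the same on $J$. Both functions are $1$-Lipschitz. This has three consequences.

- Along any subpath of $I$, the function $g+f$ falls by at most $\Delta$, and $g-f$ rises by at most $\Delta$.
- Along any subpath of $J$, each of $g+f$ and $g-f$ falls by at most $\Delta$.
- From the first to the last site of a steady child of $J$, each of $g+f$ and $g-f$ rises by more than $3\Delta$. This is because the defect of that child with respect to $f_j$ exceeds $4\Delta$.

Suppose that $(I_1,J_1),(I_2,J_2),(I_3,J_3)$ are disjoint conflicts, with $J_1,J_2,J_3$ in this order along $J$. By the last two statements, each value of $g+f$ on $J_3$ exceeds each of its values on $J_1$ by more than $\Delta$. The same holds for $g-f$.

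The boxes in a conflict intersect. So some value of $g+f$ on $I_3$ exceeds some value on $I_1$ by more than $\Delta$. By the first statement, $I_1$ precedes $I_3$. Likewise, some value of $g-f$ on $I_3$ exceeds some value on $I_1$ by more than $\Delta$. This contradicts the first statement and proves the claim.

The pieces of a maximal family of disjoint conflicts meet all conflicts. Thus at most four pieces meet all conflicts for a given pair $I,J$. Altogether a set $Z$ of at most $2N_i^2=N/m$ pieces meets all conflicts.

*The path.* Obtain $P$ from $O$ by deleting the interior sites of

- one piece of level $0$ with excess $e$;
- all pieces of level $i+1$ that are not steady;
- all pieces in $Z$.

Each of the three deletions removes at most $\nu/m$ sites. The first shortens the path by $e$, and the others do not lengthen it. This proves the first two inequalities.

*The splitting.* Call a piece of level $i+1$ *kept* if it is steady, is not in $Z$, and is not a descendant of the chosen piece of level $0$. Let $Q$ be the set of ends of pieces of level $i+1$ that remain on $P$. Then $|Q|\le N+1$, and every other site of $P$ is interior to a kept piece.

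For each label $\Lambda$ of a kept piece, let $X_\Lambda$ be the union of the boxes of the kept pieces with that label, with $Q$ removed. No two kept pieces are in conflict, so these sets are disjoint.

Split off from $S$, one at a time, the singletons of $Q$ and the sets $X_\Lambda$. Only edges incident with $Q$ cross the sets that arise. So all these sets are $h_0$-simple for some $h_0$ depending only on $m$. The singletons and the final remainder contain no edge of $P$.

The strands of $X_\Lambda$ are interiors of pieces with label $\Lambda$. For any $j\in\Lambda$ their defects with respect to $f_j$ are at most $\Delta$, because their parents also have label $\Lambda$. Apply Lemma 9 to each of the at most $N$ sets $X_\Lambda$. The resulting cells satisfy
$$\sum_Y\ell(Y)\le N(h_0+2)^2\,4^ie .$$
Since $i<m^2$, the factor in front of $e$ is bounded in terms of $m$. ∎

**Theorem 11** *Let $\varepsilon>0$ be fixed. On symmetric metrics, every variant of path- and cycle-orienteering has a polynomial-time approximation, meeting the deadline exactly, with ratio*

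*(a) $c+\varepsilon$, if $k$-TSP has a polynomial-time $c$-approximation;*

*(b) $c+1/(16c-8)+\varepsilon$, if prize-collecting TSP has a polynomial-time LMP $c$-approximation.*

PROOF. Ends and roots that are not prescribed can be enumerated. A nontrivial tour through $s$ is a path from $s$ to some $t\ne s$ followed by one edge, whose length we subtract from the deadline. So it suffices to treat two distinct prescribed ends. Let $O$ be an optimal path. Put $c'=c$ in case (a) and $c'=F((1+\delta)c)$ in case (b).

Take $P$, $e$ and the splitting from Lemma 10. Apply Lemma 8 with $\eta=1/(10M)$ to each cell. In the resulting splitting, all cells meeting $P$ are compact and $\sum_Y\operatorname{rad}(Y)\le e/10$. Its parameter depends only on $m$, and we run *Assemble* with this parameter.

For each cell meeting $P$, Lemma 7 applied to $O_Y$ gives $H_Y\in\mathcal L(Y)$ with $|H_Y|\ge|O_Y|/c'$ and
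$$d(H_Y)\le d(O_Y)+\operatorname{diam}(Y)\le\ell(Y)+5\operatorname{rad}(Y).$$
By Lemma 6, one of the returned walks has length at most
$$d(P)+10\sum_Y\operatorname{rad}(Y)\le d(P)+e\le d(O)\le L .$$
It visits at least $|P|/c'\ge(1-3/m)|O|/c'$ sites. We output the best returned walk that meets the deadline. The theorem follows for large $m$ and small $\delta$. ∎

**Theorem 12** *Let $\varepsilon>0$ be fixed. On symmetric metrics, a polynomial-time $c$-approximation for $k$-TSP yields polynomial-time $(c+\varepsilon)$-approximations for minimum excess and for $k$-stroll.*

PROOF. Assume $s\ne t$, and let $P$ be an optimal path, with excess $e$. Its defect with respect to $d(s,\cdot)$ is $e$. Apply Lemma 9 to $S$ with $h=0$, and then Lemma 8 to each cell. All resulting cells that meet $P$ are compact, and $D:=\sum_Y\operatorname{rad}(Y)\le4\eta e$.

Put $\ell=\sum_Y\ell(Y)$. Replacing every strand by a direct edge leaves a walk from $s$ to $t$. Hence $d(P)-\ell+D\ge d(s,t)$, that is, $\ell\le e+D$.

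Use the first walk of Lemma 7(a) in each cell meeting $P$. Lemma 6 gives a walk with at least $|P|\ge k$ sites and excess at most
$$e+(c-1)\ell+(3c+5)D\ \le\ ce+(4c+4)D\ \le\ \big(c+16(c+1)\eta\big)e .$$
Choose $\eta$ small. Adding $d(s,t)$ to both excesses shows that the same ratio holds for the length. ∎

**Corollary 13** *On general symmetric metrics, let $\rho$ be the threshold of any variant of path- or cycle-orienteering, and let $\rho_{\rm LMP}$ be the LMP threshold of prize-collecting TSP. Then*
$$
\rho_{\rm TSP}\le\rho_{\rm LMP}\le\rho\le\min\Big\{\rho_{k\text{-TSP}},\ \rho_{\rm LMP}+\frac1{16\rho_{\rm LMP}-8}\Big\}.
$$
*The minimum-ratio tour problem has threshold exactly $\rho_{\rm LMP}$. The $k$-stroll and minimum-excess problems have threshold exactly $\rho_{k\text{-TSP}}$.*

PROOF. The first two inequalities follow from Theorem 4 and its proof, and the third from Theorem 11. The last statement follows from Theorem 12, since both problems contain $k$-TSP.

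By Theorem 4, it remains to derive a minimum-ratio algorithm from an LMP $c$-approximation. Let $\sigma$ be the optimal ratio. Run the LMP algorithm with prizes $\lambda\pi$ for $\lambda$ on a geometric grid with step $1+\delta$. When $c\sigma<\lambda\le(1+\delta)c\sigma$, inequality (1) gives $\lambda\pi(H)-d(H)>0$. Hence $d(H)/\pi(H)<(1+\delta)c\sigma$. ∎

## 5 Final remarks

The procedure *Nest* produces instances of large spread, and this cannot be avoided. Suppose that the spread is a constant $\sigma$. Cut a minimum-ratio tour into runs of $q$ sites and close each run through the root. This increases the total length by a factor $1+O(\sigma/q)$, so enumerating short tours, as in the greedy procedure of [9], gives an approximation scheme. But TSP with distances one and two has no approximation scheme unless P = NP [16].

Theorems 11 and 12 call the given algorithm only on subsets of the input sites. They therefore hold within every class of metrics that is closed under taking subsets.

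Two questions remain open. The first is whether the threshold of orienteering equals the LMP threshold. The whole gap arises in Lemma 7(b), where two tours are combined. The second is whether Theorem 4 holds for asymmetric distances. The counting argument of Lemma 2 does not use symmetry, but the completion in Lemma 3 does.
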